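\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\sco}{sc}
\DeclareMathOperator{\sgn}{sgn}

\title{Sample-Optimal Super-resolution in Every Dimension:\\ A Robust Sparse Continuous Fourier Transform\\ in Almost Linear Time}
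\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $k$ off-grid, $\eta$-separated frequencies in $[-F,F]^d$ from samples on $[0,T]^d$, under arbitrary square-integrable noise and at relative precision $\delta$. The algorithm of Jin, Liu and Song takes about $2^{O(d\log d)}k\log^{d+1}(k/\delta)\log(F/\eta)$ samples, and its squared error is $O(d^5)$ times the squared noise level. They asked whether either dependence on $d$ can be avoided.

We avoid both. Our algorithm takes $O(kd\log(FT/\delta))$ samples and has an absolute constant approximation ratio. A duration $T=\poly(d)/\eta$, independent of $k$ and $\delta$, suffices for the tones and for the signal. The running time is nearly linear in $k$ in constant dimension. In arbitrary dimension it is $k(k/\delta)^\gamma\poly(d,\log(FT/\delta))$ for any fixed $\gamma>0$, where the degree of the polynomial in the duration depends on $\gamma$. A lower bound for adaptive algorithms shows that the sample complexity is optimal up to a constant factor, provided $1/\delta\le\poly(FT)$ and the frequencies do not nearly fill the band.
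\end{abstract}

\section{Introduction}

An instrument with a finite aperture blurs point sources, yet at low noise their positions can be found far more precisely than the blur suggests. This is super-resolution. When measurements are expensive, the first question is how many of them are needed.

We work in the model of \cite{ps15,jls23}. An algorithm may sample
\[
x(t)=x^*(t)+g(t),\qquad x^*(t)=\sum_{i=1}^k v_i e^{2\pi\mathbf{i} f_i^\top t},
\]
at any points of $[0,T]^d$. Here $k\ge2$, $v_i\in\mathbb{C}$, $f_i\in[-F,F]^d$, and $\|f_i-f_j\|_2\ge\eta$ for $i\ne j$. The noise $g$ is any square-integrable function. For $\delta\in(0,1/2]$, put
\[
\|g\|_T^2:=\frac1{T^d}\int_{[0,T]^d}|g(t)|^2\,dt,\qquad \N^2:=\|g\|_T^2+\delta\sum_{i=1}^k|v_i|^2>0 .
\]
The algorithm knows $k,d,F,\eta,T,\delta$, but not $\N$. It outputs $k$ tones $(v_i',f_i')$, whose sum we call $x'$. After reindexing, they should satisfy
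\begin{align}
\sum_{i=1}^k\big\|v_ie^{2\pi\mathbf{i} f_i^\top t}-v_i'e^{2\pi\mathbf{i} f_i'^\top t}\big\|_T^2&\le\mathcal{C}\,\N^2 &&\text{(tone estimation)},\label{eq:tone}\\
\|x'-x\|_T^2&\le\mathcal{C}\,\N^2&&\text{(signal estimation)}.\label{eq:signal}
\end{align}

Jin, Liu and Song \cite{jls23} achieved both guarantees with a cost nearly linear in $k$ and exponential in $d$; see Table~\ref{tab}. Among their open problems are to remove the exponential factor from the sample complexity and to make $\mathcal C$ independent of $d$. Writing down the frequencies to accuracy $1/T$ takes about $kd\log(FT)$ bits, so we ask:
\begin{center}
\emph{Can a fast algorithm use only $O(1)$ samples per bit, in every dimension?}
\end{center}

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Reference}&\textbf{Samples}&\textbf{$\eta T$ for \eqref{eq:tone} and \eqref{eq:signal}}&$\mathcal C$\\\hline
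\cite{ps15}, $d=1$&$k\log(FT)\log(k/\delta)\log k$&$\log^2(k/\delta)$&$O(1)$\\\hline
\cite{jls23}&$2^{O(d\log d)}k\log^{d+1}\frac k\delta\,\log\frac F\eta\,\log\log\frac F\eta$&$(d^{4.5}\log d+d^{1.5}k^{1-1/d})\log\frac{kd}\delta$&$O(d^5)$\\\hline
Theorem~\ref{thm:main}&$kd\log(FT/\delta)$&$d^{3.5}$&$O(1)$\\\hline
Theorem~\ref{thm:lower}&$\Omega(kd\log(FT/k^{1/d}))$&&$O(1)$\\\hline
\end{tabular}
\caption{Bounds up to constant factors. The first two algorithms are non-adaptive and fail with probability $1/\poly(k)$. Corollary~\ref{cor:amp} gives our bounds under those requirements. For \eqref{eq:tone} alone, \cite{jls23} does not need the term containing $k^{1-1/d}$.}
\label{tab}
\end{table}

\subsection{Our results}

Running times count real arithmetic operations, including rounding, elementary functions and drawing uniform random numbers. An integer parameter $m$ trades duration against time. It does not affect the number of samples.

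\begin{theorem}[Tone and signal estimation]\label{thm:main}
There are absolute constants $C_0,\mathcal C$ with the following property. Let $1\le m\le d+1$. Put $\Lambda=k^{1/m}$ if $m\le d$, and $\Lambda=1$ if $m=d+1$. If $T\ge C_0\,d^{2.5}m\Lambda/\eta$, then Algorithm~\ref{alg:main} takes
\[
O(kd\log(FT/\delta))
\]
samples and outputs $k$ tones that satisfy \eqref{eq:tone} and \eqref{eq:signal} with probability at least $0.9$. Its running time is
\[
k\cdot\Gamma\cdot\poly(d,\log(FT/\delta)),\qquad \Gamma:=2^{O(m)}m^{m/2}\Big(1+\frac{\log(kd/\delta)}m\Big)^m .
\]
All hidden constants are absolute.
\end{theorem}

By Fact~\ref{fact:sinc}, \eqref{eq:tone} gives $\sum_i|v_i|^2\min\{1,T^2\|f_i-f_i'\|_2^2\}=O(\N^2)$. In particular, a tone well above the noise level is located to within $O(\N/(T|v_i|))$, with no factor of $d$.

\begin{corollary}[Running time]\label{cor:time}
Fix $\gamma\in(0,1)$. The sample and error bounds of Theorem~\ref{thm:main} hold
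\begin{enumerate}
\item[(a)] in time $(2d)^{O(d)}k\log^{d+O(1)}(FT/\delta)$, if $T\ge2C_0d^{3.5}/\eta$;
\item[(b)] in time $k(k/\delta)^\gamma\poly(d,\log(FT/\delta))$, if $T\ge C_\gamma d^{3.5+1/\gamma}/\eta$;
\item[(c)] in time $k\poly(d,\log(FT/\delta))$, if $T\ge C_\gamma d^{2.5}k^\gamma/\eta$.
\end{enumerate}
The constant $C_\gamma$ and the polynomials in (b) and (c) depend only on $\gamma$.
\end{corollary}

The algorithm is adaptive only in deciding how many samples each stage takes.

\begin{corollary}[High probability and non-adaptivity]\label{cor:amp}
The failure probability can be reduced to any $p\le0.1$, with $O(\log(1/p))$ times as many samples and $O(\log^2(1/p))$ times as much time. The sampling can be made non-adaptive at a further factor $O(\log\log(k/\delta))$.
\end{corollary}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mathcal C\ge1$, $\delta\le1/(100\mathcal C)$ and $q=\lceil k^{1/d}\rceil$. Suppose that $F\ge q\eta$ and $FT\ge64q$. Any algorithm, adaptive or not, that achieves \eqref{eq:tone} or \eqref{eq:signal} with probability $2/3$ on every input needs $\Omega\big(kd\log(FT/q)/\log(2\mathcal C)\big)$ samples in the worst case.
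\end{theorem}

Where both theorems apply, the sample complexity is therefore $\Theta(kd\log(FT))$ as soon as $FT\ge q^{1+\Omega(1)}$ and $\delta\ge(FT)^{-O(1)}$.

\subsection{Related works}

\paragraph{The continuous model.}
The closest work is \cite{jls23}, which extends the one-dimensional algorithm of Price and Song \cite{ps15}. Huang and Kakade \cite{hk15} obtained polynomial dependence on $d$ with about $k^2$ measurements, and Chen \cite{c21} gave a polynomial-time algorithm based on hashing.

More recently, Kalavasis, Kothari, Li and Zampetakis \cite[Theorem~1.4]{kklz26} state a bound of $\widetilde O(kd\log T)$ on samples and time, for a different guarantee. Their noise level is the largest value of $|g|$ at a queried point, and they recover only tones whose individual magnitude exceeds it. In contrast, \eqref{eq:tone} and \eqref{eq:signal} use the mean square of $g$ and bound the total error. They can force the recovery of tones of magnitude about $\N/\sqrt k$.

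\paragraph{The discrete model.}
On a grid of $N$ points, Indyk and Kapralov \cite{ik14} use $2^{O(d\log d)}k\log N$ samples, and Kapralov \cite{k16,k17} reaches sublinear time in constant dimension. Nakos, Song and Wang \cite{nsw19} use $O(k\log k\log N)$ samples in every dimension, in time $\widetilde O(N)$. These bounds assume a polynomial signal-to-noise ratio. For grids whose side is a power of two, Cheraghchi and Lyu \cite{cl26} obtain $O(k\log k\log N)$ samples in time $k^{3.5}\poly(\log N)$ without that assumption. None of these results covers off-grid frequencies. Conversely, our algorithm samples off the grid and does not apply to their model.

\subsection{Our techniques}

\paragraph{The obstacles.}
A sharp filter in $d$ dimensions has a support exponentially larger than its number of bins, and \cite{jls23} samples the whole support. Replacing this sum by an average over $s$ random points of the support saves samples. But it adds to every bin a variance equal to the total energy divided by $s$, which hides the small tones. We must therefore subtract the large tones and repeat, although off-grid tones can be subtracted only approximately.

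\paragraph{Our approach.}
We hash with a random $m$-dimensional box of lattice points and subsample it. All factors exponential in $m$ then enter the running time only. Each stage has two steps.
\begin{itemize}
\item A \emph{global} step takes $O(sd\log(FT))$ samples and locates the missing tones that carry about a $1/s$ share of the residual energy. Summed over all stages, the values of $s$ are $O(k)$.
\item A \emph{local} step takes $O(d)$ samples per known tone and improves all of them. It reads $d+1$ neighbouring Fourier coefficients, from which a pure tone can be computed exactly. The same coefficients reveal whether an estimate sits on a side lobe, in which case we delete it.
\end{itemize}
Two further tools keep the approximation ratio free of $d$. One is a coupling of two nearby time points under which both are exactly uniform. The other is an almost-orthogonality estimate for tone errors, which also removes the factor $k^{1-1/d}$ from the duration.

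\paragraph{Sources of the ideas.}
Hashing followed by phase-based location is the framework of \cite{hikp12,ps15,jls23}, and random linear sample sets go back to the Goldreich--Levin algorithm \cite{gl89}. Subsampling a structured set while keeping its fast transform is used in \cite{bkpu24}. In the discrete model, \cite{cl26} estimates bins from random offsets around anchor points and charges the search cost to geometrically decreasing thresholds; we use the same charging argument. The local step is a multivariate form of interpolation between adjacent Fourier coefficients \cite{q94}. We also use band-limited majorants in the manner of Beurling and Selberg \cite{v85}, Chan's shifted grids \cite{c98}, and the Taylor method for non-uniform FFTs \cite{ad96}. We prove the versions that we need.

\section*{Roadmap}
Section~\ref{sec:prelim} sets up the error measures, and Section~\ref{sec:hash} the sampling scheme. Sections~\ref{sec:inner} and~\ref{sec:locate} locate one tone and many tones. Section~\ref{sec:recovery} analyzes the stages. Section~\ref{sec:convert} proves the upper bounds, and Section~\ref{sec:lower} the lower bound.

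\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and parameters}

We translate and rescale time so that the window is $Q=[-\frac12,\frac12]^d$. From now on $T=1$, and $F,\eta$ stand for $FT,\eta T$. Write $e(z)=e^{2\pi\mathbf{i}z}$ and $e_f(t)=e(f^\top t)$. Unmarked norms and inner products are those of $L^2(Q)$. Put $\widehat u(\xi)=\langle u,e_\xi\rangle$, so that $\int_{\R^d}|\widehat u|^2=\|u\|^2$. Also put $\sinc(h)=\langle e_h,1\rangle=\prod_p\frac{\sin\pi h_p}{\pi h_p}$. For a set $I$ of tones, $\wt(I)=\sum_{i\in I}|v_i|^2$.

Three absolute constants are chosen in this order: a small $\eps$, a large integer $C_1$, and a large $C_0$. The constants in $\lesssim$ and $\eqsim$, and those named $c,C,c_0,c_1,c_2$, depend on none of the three. Those in $\lesssim_\eps$ may depend on $\eps$, and those in $O(\cdot)$ on $\eps$ and $C_1$. Set
\[
K=C_1k,\qquad \Delta=\frac{\eta}{4\sqrt d},\qquad b=\frac{\Delta}{2d+2}\ge\frac{C_0\,dm\Lambda}{16}.
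\]
A set of frequencies is \emph{separated} if its pairwise $\ell_\infty$-distances are at least $b$. Two frequencies are \emph{near} if their $\ell_\infty$-distance is less than $b/2$. Any point is near at most one member of a separated set.

The true frequencies are $4\Delta$ apart in $\ell_\infty$. Since $k\ge2$, this gives $2F\ge C_0d^2$ and $k\le(2F+1)^d$. Hence
\begin{equation}\label{eq:logs}
\log(2d)=O(\log F),\qquad \log k=O(d\log F).
\end{equation}
We call a procedure \emph{fast} if it runs in time $k\Gamma\poly(d,\log(F/\delta))$.

\subsection{Tones and atoms}

\begin{fact}\label{fact:sinc}
There is $c_0\in(0,1)$ such that $\sinc(h)\ge1-2\|h\|_2^2$ and $|\sinc(h)|\le1-c_0\min\{1,\|h\|_2^2\}$ for all $h\in\R^d$. Moreover,
\[
\|ve_f-\alpha e_\xi\|^2\eqsim|v-\alpha|^2+(|v|^2+|\alpha|^2)\min\{1,\|f-\xi\|_2^2\}.
\]
\end{fact}
\begin{proof}
We have $1-\sinc(h)=\int_Q(1-\cos2\pi h^\top t)\,dt\le\frac{\pi^2}6\|h\|_2^2$. The second bound follows by multiplying the inequalities $|\sinc(h_p)|\le\exp(-c\min\{1,h_p^2\})$. Finally, let $S=\sinc(f-\xi)$ and $\mu=\min\{1,\|f-\xi\|_2^2\}$. The squared distance equals $|v|^2(1-S^2)+|\alpha-vS|^2$, where $1-S^2\eqsim\mu$ and $|1-S|\le2\mu$. It is thus comparable to $|v-\alpha|^2+|v|^2\mu$, and the claim follows by symmetry.
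\end{proof}

Let $\be_1,\dots,\be_d$ be the standard basis and $\be_0=0$. The functions $e_{\xi+\be_p}$, $0\le p\le d$, are orthonormal. Define $J_\xi u=(\widehat u(\xi+\be_p))_{p=0}^d$.

\begin{definition}[Atom]
An \emph{atom} centered at $\zeta$ is a function of the form $ve_f-\alpha e_\zeta$ with $\|f-\zeta\|_2\le1$, or of the form $\sum_{p=0}^d\beta_pe_{\zeta+\be_p}$.
\end{definition}

\begin{lemma}[Almost orthogonality]\label{lem:orth}
Let $u_i$ be finitely many atoms whose centers $\zeta_i$ are separated, and let $\Xi$ be a finite separated set. Then:
\begin{enumerate}
\item[(a)] $\frac12\sum_i\|u_i\|^2\le\|\sum_iu_i\|^2\le2\sum_i\|u_i\|^2$;
\item[(b)] $\sum_{\xi\in\Xi}\|J_\xi u\|_2^2\le2\|u\|^2$ for every $u\in L^2(Q)$;
\item[(c)] $\sum_{\xi\in\Xi}\big\|J_\xi\big(\sum_{i:\,\zeta_i\text{ not near }\xi}u_i\big)\big\|_2^2\le\eps\sum_i\|u_i\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
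Let $u'_\xi$ be any atoms centered at the points $\xi\in\Xi$. We first show that
\begin{equation}\label{eq:far}
\Big|\sum_{(i,\xi)\text{ not near}}\langle u_i,u'_\xi\rangle\Big|\lesssim\frac db\Big(\sum_i\|u_i\|^2\Big)^{1/2}\Big(\sum_\xi\|u'_\xi\|^2\Big)^{1/2}.
\end{equation}

Fix an even Schwartz probability density $\phi$ on $\R$ with spectrum in $[-\frac14,\frac14]$. Put $\phi_b(t)=b\phi(bt)$, $I=[-\frac12,\frac12]$, $W=1_I*\phi_b$, and $\omega(t)=\sum_\pm(1+b|t\pm\frac12|)^{-4}$. The decay of $\phi$ gives $|W-1_I|\lesssim\omega$. Since $\omega(t-z)\ge(1+b|z|)^{-4}\omega(t)$, we also have $\omega*\phi_b\gtrsim\omega$. So $P=C\,\omega*\phi_b$ is even and satisfies $P\ge|W-1_I|$, $\int P\eqsim1/b$ and $\int t^2P\lesssim1/b$. Telescoping gives
\[
|1_Q-W^{\otimes d}|\le M,\qquad M(t):=\sum_{p=1}^dP(t_p)\prod_{q\ne p}(W+P)(t_q).
\]

Since $b\ge d$, each of the $d$ terms of $M$ has mass $\lesssim1/b$. Normalize the $p$-th term to a probability density. Under it, the coordinates are independent and symmetric, and $\E t_q^2\lesssim1$. Also $|\E e(t_q)|\lesssim1/b$ for $q\ne p$, because $\int W(t)e(t)\,dt=0$. An atom $u$ of the first form obeys $|u(t)|\le|v-\alpha|+2\pi|v||(f-\zeta)^\top t|$ on $\R^d$, so $\E|u|^2\lesssim\|u\|^2$ by Fact~\ref{fact:sinc}. An atom of the second form obeys
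\[
\E|u|^2\le\Big|\beta_0+\sum_{q\ge1}\beta_q\E e(t_q)\Big|^2+\sum_{q\ge1}|\beta_q|^2\lesssim(1+d/b^2)\|\beta\|_2^2\lesssim\|u\|^2 .
\]
Hence $\int M|u|^2\lesssim(d/b)\|u\|^2$ for every atom $u$.

Both $W^{\otimes d}$ and $M$ have spectrum in $[-b/4,b/4]^d$, and $b/2-2>b/4$. So atoms whose centers are not near are orthogonal under both weights. The left side of \eqref{eq:far} is therefore
\[
\Big|\int(1_Q-W^{\otimes d})\sum_{\text{not near}}u_i\overline{u'_\xi}\Big|\le\int M\Big|\sum_iu_i\Big|\Big|\sum_\xi u'_\xi\Big|+\sum_{\text{near}}\int M|u_i||u'_\xi| .
\]
The near pairs form a partial matching, so Cauchy--Schwarz and orthogonality under $M$ give \eqref{eq:far}. As $d/b\le16/C_0$, the factor in \eqref{eq:far} is at most $\eps$ when $C_0$ is large.

Taking the two families equal proves (a). For (c), let $u'_\xi$ be the atom of the second form whose coefficient vector is the $\xi$-th vector in (c). For (b), use the coefficient vector $J_\xi u$. The sum in (b) then equals both $\sum_\xi\|u'_\xi\|^2$ and $\langle u,\sum_\xi u'_\xi\rangle$, and (a) applies.
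\end{proof}

\subsection{Lists and their errors}

\begin{definition}[List]
A \emph{list} $\Li$ consists of at most $K$ entries $(\alpha_j,\xi_j)$ with separated frequencies. Its signal is $y=\sum_j\alpha_je_{\xi_j}$, and its residual is $r=x-y$. A frequency $\xi$ \emph{covers} tone $i$ if $\|\xi-f_i\|_2\le1/20$. Put $w_j=v_ie_{f_i}-\alpha_je_{\xi_j}$ if $\xi_j$ covers $i$, and $w_j=-\alpha_je_{\xi_j}$ if it covers no tone. Let $U$ be the set of uncovered tones, and define
\[
D=\sum_j\|w_j\|^2,\qquad V=\wt(U),\qquad\Psi=D+V+\N^2,\qquad G=D+\N^2+\eps\Psi .
\]
\end{definition}

Covering is a partial matching between entries and tones. With $x_U=\sum_{i\in U}v_ie_{f_i}$ and $w=\sum_jw_j$, we have $r=x_U+w+g$. Lemma~\ref{lem:orth}(a) and the triangle inequality give
\begin{equation}\label{eq:basic}
\|w+g\|^2\lesssim G,\qquad\|r\|^2\lesssim\Psi,\qquad\sum_j|\alpha_j|^2\le2D+2\sum_i|v_i|^2\le2\Psi/\delta .
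\end{equation}
Every procedure below uses fresh randomness, so its input list is regarded as fixed.

\section{Filter, hashing and subsampling}\label{sec:hash}

\subsection{Construction and leakage of the filter}

Put $\rho=1/(4dm)$, $L=\lceil2(K/\eps)^{1/m}\rceil$ and $L'=\lceil\sqrt m\rceil L$. Then $(L')^m=2^{O(m)}m^{m/2}k$. A \emph{hash} is a matrix $\Sigma\in\R^{d\times m}$ with independent entries uniform in $[-\rho/L,\rho/L]$. An \emph{offset} is a uniform vector $z\in\{0,\dots,L-1\}^m$. Always $\|\Sigma z\|_\infty\le1/(4d)$. The cubes $Q^\pm=(1\pm\frac1{2d})Q$ thus satisfy $Q^-+\Sigma z\subseteq Q\subseteq Q^++\Sigma z$, and their volumes lie in $[\frac12,2]$.

The filter is $H(\theta)=\E_ze(\theta^\top z)$. Centering $z$ and using $\cos u\ge1-u^2/2$ gives
\begin{equation}\label{eq:pass}
|H(\vartheta)|\ge1-\tfrac{\pi^2}6L^2\|\vartheta\|_2^2\ge\tfrac12\qquad\text{if }\|\vartheta\|_\infty\le1/(2L').
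\end{equation}
Define
\[
\kappa(\zeta)=\min\Big\{1,\Big(\frac1L+\frac1{2\rho\|\zeta\|_\infty}\Big)^m\Big\},\qquad E_u(\xi)=\int_{\R^d}|\widehat u(\zeta)|^2\kappa(\zeta-\xi)\,d\zeta .
\]

\begin{lemma}[Leakage]\label{lem:leak}
For all $\zeta\in\R^d$ and $\vartheta\in\R^m$, $\E_\Sigma|H(\Sigma^\top\zeta+\vartheta)|^2\le\kappa(\zeta)$. If $\Xi$ is separated and $|\Xi|\le K$, then
\[
\sum_{\xi\in\Xi\text{ not near }\zeta}\kappa(\zeta-\xi)\le2\eps\qquad\text{and}\qquad\sum_{\xi\in\Xi}E_u(\xi)\le2\|u\|^2 .
\]
\end{lemma}
\begin{proof}
The function $|H|^2$ is at most $1$. It is a product of $m$ nonnegative $1$-periodic factors of mean $1/L$, and these involve independent columns of $\Sigma$. In one column, fix all entries except the one multiplying the largest coordinate of $\zeta$. The argument of the factor is then uniform on an interval of length $\lambda=2\rho\|\zeta\|_\infty/L$. So its expectation is at most $(\lambda+1)/(L\lambda)$, which proves the first claim.

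Next, $\kappa(\zeta)\le(2/L)^m+(\rho\|\zeta\|_\infty)^{-m}$. The first terms sum to at most $K(2/L)^m\le\eps$. For the second terms, note that $\rho b/2\ge C_0\Lambda/128$. If $m\le d$, they sum to at most $C_1(128/C_0)^m\le\eps$. If $m=d+1$, we use that at most $2^{(l+1)d}$ points of $\Xi$ have $2^{l-1}b\le\|\zeta-\xi\|_\infty<2^lb$. The sum is then at most
\[
\sum_{l\ge0}2^{(l+1)d}(2^lC_0/128)^{-(d+1)}=(256/C_0)^{d+1}\le\eps .
\]
Adding the near point, if there is one, gives $\sum_{\xi\in\Xi}\kappa(\zeta-\xi)\le2$. Integrate this against $|\widehat u(\zeta)|^2$.
\end{proof}

\subsection{Batches}

Let $R=\lceil(d+1)/\eps\rceil$. A \emph{batch of size $n$} is drawn as follows. First draw a pool of $R$ independent pairs $(\Sigma,a)$, with $\Sigma$ a hash and $a$ an independent uniform point of $Q^+$. Then draw $n$ points $t_l=a+\Sigma z$, each from a uniform pair of the pool and a new offset. For a function $u$ on $Q$, extended by zero, put $\Av[u]=\frac{|Q^+|}n\sum_lu(t_l)$. Points outside $Q$ are never queried.

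\begin{lemma}[Batch error]\label{lem:batch}
We have $\E\Av[u]=\int_Qu$. For $u\in L^2(Q)$ and fixed $\xi$,
\[
\E\big|\Av[u\overline{e_\xi}]-\widehat u(\xi)\big|^2\le2\|u\|^2/n+2E_u(\xi)/R .
\]
\end{lemma}
\begin{proof}
Each $t_l$ has density $1/|Q^+|$ on $Q$. This gives the mean. It also bounds the expected conditional variance, given the pool, by $|Q^+|\|u\|^2/n$. The conditional mean is an average of $R$ independent copies of $|Q^+|\E_z(u\overline{e_\xi})(a+\Sigma z)$. By Plancherel in $a$, the second moment of one copy is at most
\[
|Q^+|\int|\widehat u(\zeta)|^2\,\E_\Sigma|H(\Sigma^\top(\zeta-\xi))|^2\,d\zeta\le2E_u(\xi).\qedhere
\]
\end{proof}

\subsection{Fast evaluation}

Let $n_*=O(kd)$, with $n_*\ge K/\eps$, be an upper bound on all batch sizes used below.

\begin{lemma}[Fast evaluation]\label{lem:fast}
Given a list and a pair $(\Sigma,a)$, a fast deterministic procedure computes $y(a+\Sigma z)$ for all offsets $z$, each to within $\sqrt{\Psi/n_*}$. Given also a batch of size $n\le n_*$ and $O((L')^md)$ fixed frequencies $\xi$, a fast procedure computes numbers $\widetilde r(\xi)$ with
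\begin{equation}\label{eq:est}
\E|\widetilde r(\xi)-\widehat r(\xi)|^2\lesssim\Psi/n+E_r(\xi)/R .
\end{equation}
\end{lemma}
\begin{proof}
Both tasks multiply a vector by the matrix $(e(\theta_j^\top z))_{z,j}$, where $\theta_j=\Sigma^\top\xi_j$, or by its adjoint. Write $\theta_j=\theta_j^0+\vartheta_j$ with $\theta_j^0\in L^{-1}\Z^m$ and $\|\vartheta_j\|_\infty\le1/(2L)$. Then $|2\pi\vartheta_j^\top z|\le\pi m$. For $q\ge18m$, the first $q$ terms of the Taylor series of $e(\vartheta_j^\top z)$ have error at most $(\pi m)^q/q!\le2^{-q}$. They expand into at most $\binom{m+q}m$ products of a monomial in $\vartheta_j$ and a monomial in $z$. Each product is handled by two diagonal scalings and one FFT of size $L^m$. Every output has error at most $2^{-q}$ times the $\ell_1$-norm of the input.

Take $q=O(m+\log(kd/\delta))$ with $4^q\ge2Kn_*/\delta$. Since $\binom{m+q}m\le(3+3q/m)^m$, the procedures are fast. By \eqref{eq:basic}, $\sum_j|\alpha_j|\le\sqrt{2K\Psi/\delta}$, which gives the first claim.

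Let $r^\circ$ denote the residual values computed in this way, set to zero outside $Q$. Apply the adjoint transform once for each pair of the pool. This yields $\Av[r^\circ\overline{e_\xi}]$ to within $2^{-q}\Av[|r^\circ|]$. Both numerical errors have mean square $\lesssim\Psi/n_*$, so Lemma~\ref{lem:batch} gives \eqref{eq:est}.
\end{proof}

We keep the notation $r^\circ$, so that $|r^\circ-r|^2\le\Psi/n_*$ at every sampled point.

\section{Locating one tone}\label{sec:inner}

Let $\lambda_0=1-\frac1{2d}$ be the side of $Q^-$, and let $\lambda$ be such that $\lambda_0/\lambda$ is an integer. Cut each side of $Q^-$ into intervals of length $\lambda$. To \emph{redraw} a coordinate of $a\in Q^-$ at scale $\lambda$ is to replace it by an independent uniform point of the same interval. If $a$ is uniform in $Q^-$, then so is the resulting point $a'$. Each redrawn coordinate of $a'-a$ is distributed as a difference of two independent uniform points of $[0,\lambda]$.

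\begin{lemma}[\textsc{LocateOne}]\label{lem:one}
There are constants $c_1,c_2>0$, with $c_1^2\le c_0/1600$, and a procedure with the following property. It non-adaptively chooses $O(d\log F)$ points $a\in Q^-$ and receives a value $Z(a)$ at each. Suppose that, given the points, the values are independent and the law of $Z(a)$ depends only on $a$. Suppose also that
\[
\E|Z(a)-ve_f(a)|^2\le c_2|v|^2\qquad\text{for $a$ uniform in $Q^-$},
\]
where $v\ne0$ and $f\in[-F,F]^d$. Then with probability at least $1-\eps$ its output $\xi$ satisfies $\|\xi-f\|_2\le c_1$. Its running time is always $\poly(d,\log F)$.
\end{lemma}
\begin{proof}
The points come in independent pairs $(a,a')$, and each step below uses its own pairs. Let $\sgn z=z/|z|$ and $\sgn0=1$, and put $\omega=\sgn Z(a')\cdot\overline{\sgn Z(a)}$. Since $|\sgn z-\sgn z'|\le2|z-z'|/|z'|$,
\begin{equation}\label{eq:phase}
\big(\E|\omega-e(f^\top(a'-a))|^2\big)^{1/2}\le4\sqrt{c_2}.
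\end{equation}

\emph{Coarse location.} Let $B=\lceil d\log F\rceil$ and start with $\xi=0$. For each coordinate $p$, go through $l=\lceil\log_BF\rceil-1,\dots,0$, with $\lambda=\lambda_0B^{-l}$. We maintain $|\xi_p-f_p|\le B/\lambda$ at the start of each step.

Take $O(\log B)$ pairs in which only coordinate $p$ is redrawn at scale $\lambda$. Consider the $20B+1$ points $\zeta$ of spacing $1/(10\lambda)$ in $[\xi_p-B/\lambda,\xi_p+B/\lambda]$. Replace $\xi_p$ by the one that maximizes the average of $\operatorname{Re}\big(\omega\,e(-\zeta(a'_p-a_p))\big)$.

For small $c_2$, \eqref{eq:phase} puts the mean of this average within $0.1$ of $\sinc^2(\lambda(f_p-\zeta))$. There are $O(B)$ steps in total. By Hoeffding's inequality, with probability $1-\eps/2$ every average in every step is within $0.2$ of its mean. The point closest to $f_p$ then scores at least $0.69$. A point with $|\zeta-f_p|\ge1/\lambda$ scores at most $\pi^{-2}+0.3<0.69$. So each step ends with $|\xi_p-f_p|\le1/\lambda$, and finally $\|\xi-f\|_2\le2\sqrt d$.

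\emph{Fine location.} Go through $l=\lceil\log_2(2\sqrt d/c_1)\rceil,\dots,0$, with $\lambda=\lambda_02^{-l}$. We maintain $\|h\|_2\le c_1$ for $h=\lambda(f-\xi)$ at the start of each step. Take $n=O(d)$ pairs in which all coordinates are redrawn at scale $\lambda$. Put
\[
Y=(a'-a)/\lambda,\qquad X=\tfrac3\pi\,Y\operatorname{Im}\big(\omega\,e(-\xi^\top(a'-a))\big),
\]
and replace $\xi$ by $\xi+\overline X/\lambda$, where $\overline X$ is the average of $X$ over the pairs.

The coordinates of $Y$ are independent, symmetric, bounded by $1$, and of variance $1/6$. So $\frac3\pi\E[Y\cdot2\pi h^\top Y]=h$, and $u^\top Y$ is sub-Gaussian with an absolute constant for every unit vector $u$. By \eqref{eq:phase}, Cauchy--Schwarz and $|\sin z-z|\le|z|^3$,
\[
|u^\top(\E X-h)|\lesssim\E\big[|u^\top Y||h^\top Y|^3\big]+\sqrt{c_2}\lesssim c_1^3+\sqrt{c_2}.
\]
Choose $c_1$, and then $c_2$, so small that $\|\E X-h\|_2\le c_1/4$.

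Since $|u^\top X|\le|u^\top Y|$, the variable $u^\top X$ is sub-Gaussian too. A union bound over a $\frac12$-net of the sphere of size $5^d$ gives
\[
\Pr\big[\|\overline X-\E X\|_2>c_1/4\big]\le2\cdot5^d\exp(-cn).
\]
A suitable $n=O(d)$ makes the sum of these probabilities over the $O(\log 2d)$ steps at most $\eps/2$. Each step then ends with $\lambda\|f-\xi\|_2\le c_1/2$. This is the invariant for the next step, and at $\lambda=\lambda_0\ge\frac12$ it is the claim.

By \eqref{eq:logs}, the number of pairs is $O(d(\log F+\log B+\log2d))=O(d\log F)$.
\end{proof}

\section{Locating the heavy tones}\label{sec:locate}

Fix a list and an integer $0\le s\le K$. The \emph{heavy} tones are
\[
U_s=\{i\in U:\ \eps s|v_i|^2\ge\Psi\}.
\]
Since $V\le\Psi$, we have $|U_s|\le\eps s$.

\begin{alg}[\textsc{LocateHeavy}$(\Li,s)$, for $s\ge1$]
Draw a hash $\Sigma$ and a uniform $\theta_0\in[0,1)^m$. Let $\Theta$ be the grid $\theta_0+(L')^{-1}\Z^m$ modulo $1$. Draw the points $a$ of \textsc{LocateOne}. For each $a$, draw new offsets $z_1,\dots,z_s$, and use one FFT to compute
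\[
Z_\theta(a)=\frac1s\sum_{l=1}^sr^\circ(a+\Sigma z_l)\,e(-\theta^\top z_l)\qquad\text{for all }\theta\in\Theta .
\]
Run \textsc{LocateOne} on $Z_\theta$ for every $\theta\in\Theta$, and return the set $\X$ of outputs.
\end{alg}

Call $i\in U_s$ \emph{missed} if no point of $\X$ is within $\ell_2$-distance $c_1$ of $f_i$.

\begin{lemma}[Guarantees of \textsc{LocateHeavy}]\label{lem:locate}
The procedure is fast and takes $O(sd\log F)$ samples. It returns at most $(L')^m$ frequencies, and $\E\wt(\text{missed tones})\lesssim G$.
\end{lemma}
\begin{proof}
The costs follow from Lemmas~\ref{lem:fast} and~\ref{lem:one}. Fix $i\in U_s$, and write $\Sigma^\top f_i=\theta+\vartheta$ modulo $1$, with $\theta\in\Theta$ and $\vartheta\in[-\frac1{2L'},\frac1{2L'})^m$. Because $\theta_0$ is uniform, $\vartheta$ is independent of $\Sigma$. Put $H_i(\zeta)=H(\Sigma^\top(\zeta-f_i)+\vartheta)$ and
\[
\mu_i^2=\sum_{j\in U\setminus\{i\}}|v_j|^2|H_i(f_j)|^2+\int|\widehat{(w+g)}(\zeta)|^2|H_i(\zeta)|^2\,d\zeta .
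\]
Lemma~\ref{lem:leak} gives $\sum_{i\in U_s}\E\mu_i^2\le2\eps V+2\|w+g\|^2\lesssim G$.

Now condition on $\Sigma$ and $\theta_0$. For $a\in Q^-$, all points $a+\Sigma z$ lie in $Q$, so
\[
\E_z\,r(a+\Sigma z)e(-\theta^\top z)=\sum_{j\in U}v_jH_i(f_j)e_{f_j}(a)+\E_z\,(w+g)(a+\Sigma z)e(-\theta^\top z).
\]
The term $j=i$ is $v_iH(\vartheta)e_{f_i}(a)$. For uniform $a\in Q^-$, the rest has mean square $\lesssim\mu_i^2$, by Lemma~\ref{lem:orth}(a) and Plancherel. Using $s$ offsets, and $r^\circ$ in place of $r$, adds a mean square error $\lesssim\Psi/s\le\eps|v_i|^2$. Thus
\[
\E|Z_\theta(a)-v_iH(\vartheta)e_{f_i}(a)|^2\lesssim\mu_i^2+\eps|v_i|^2 .
\]
By \eqref{eq:pass}, and since $\eps$ is small, either $|v_i|^2\lesssim\mu_i^2$ or Lemma~\ref{lem:one} applies. In both cases $|v_i|^2\Pr[i\text{ is missed}\mid\Sigma,\theta_0]\lesssim\mu_i^2+\eps|v_i|^2$. Take expectations and sum over $i$.
\end{proof}

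\section{Sparse recovery}\label{sec:recovery}

\subsection{\textsc{Merge}: algorithm and guarantees}

Consider the $d+1$ partitions of $\R^d$ into half-open cubes of side $\Delta$, shifted by $\frac{l\Delta}{d+1}(1,\dots,1)$ for $l=0,\dots,d$. Two frequencies \emph{conflict} if they share a cube in some partition. Conflicting frequencies are less than $\Delta$ apart in $\ell_\infty$. Conversely, frequencies less than $\Delta/(d+1)=2b$ apart must conflict, because each of the $d$ coordinates splits them in at most one partition. A conflict with a stored set is detected by $d+1$ dictionary lookups.

\begin{alg}[\textsc{Merge}$(\Li,s)$]
If $s=0$, let $\X=\emptyset$. Otherwise let $\X=\textsc{LocateHeavy}(\Li,s)$ and draw $M=2\lceil\log_2(L')^m\rceil+5$ batches of size $\lceil s/\eps\rceil$. The \emph{new items} are $(0,\xi)$ for $\xi\in\X$. The score $\sco(\xi)$ of a new item is the median of $|\widetilde r(\xi)|$ over the batches. The \emph{old items} are the entries of $\Li$, with scores $|\alpha_j|$.

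Scan all items in order of decreasing score. Reject an item if it conflicts with an accepted item, or if it is new and $s$ new items have been accepted. Accept it otherwise. Return the accepted items.
\end{alg}

\begin{lemma}[Guarantees of \textsc{Merge}]\label{lem:merge}
Suppose $|\Li|+s\le K$. The procedure is fast and takes $O(sd\log F)$ samples. It returns a list of at most $|\Li|+s$ entries whose frequencies are $2b$ apart in $\ell_\infty$. With primes referring to this list,
\[
\E\Psi'\lesssim\Psi,\qquad\E V'\le\wt(U\setminus U_s)+CG .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:logs}, $M=O(d\log F)$. The claims on cost, size and separation follow.

\emph{Accuracy of the scores.} Condition on $\X$ and put
\[
\chi=\max_{\xi\in\X}\frac{(\sco(\xi)-|\widehat r(\xi)|)^2}{\eps(\Psi/s+E_r(\xi))},\qquad G_*=(1+\chi)G,
\]
with $\chi=0$ if $s=0$. A median is inaccurate only if half of the batches are. So \eqref{eq:est} and Markov's inequality give $\Pr[\chi>C\lambda]\le|\X|(4/\lambda)^{M/2}\le(4/\lambda)^2$ for $\lambda\ge8$. Hence $\E G_*\lesssim G$.

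For $\xi\in\X$, let $\pi(\xi)=|v_i\sinc(f_i-\xi)|$ if $\xi$ is near some $f_i$ with $i\in U$, and $\pi(\xi)=0$ otherwise. Let $\nu(\xi)=|\sco(\xi)-\pi(\xi)|$. Apply Lemma~\ref{lem:orth}(b) to $w+g$, Lemma~\ref{lem:orth}(c) to $x_U$, and Lemma~\ref{lem:leak} to $r$. For \emph{every} separated $\Xi\subseteq\X$ with $|\Xi|\le s$, we get
\begin{equation}\label{eq:nu}
\sum_{\xi\in\Xi}\nu(\xi)^2\lesssim\|w+g\|^2+\eps V+\chi\eps\Psi\lesssim G_* .
\end{equation}
For an old item put $\nu=\|w_j\|$. This equals its score if it covers no tone. The sum of $\nu^2$ over all accepted items is then $\lesssim G_*$.

\emph{Blockers.} Suppose an item covering tone $i$ is rejected because of a conflict. Pick an earlier accepted item that conflicts with it, and call this its blocker. The blocker has at least the same score and lies within $\ell_\infty$-distance $\Delta+1$ of $f_i$. So it is near no other true frequency, and different tones have different blockers.

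\emph{Lost tones.} Call $i\notin U$ lost if the old entry $j$ covering it is rejected. If the blocker is old, it covers no tone. If it is new, it has $\pi=0$. In both cases its score equals its $\nu$, so
\[
|v_i|\le|\alpha_j|+\|w_j\|\le\nu(\text{blocker})+\|w_j\| .
\]
Thus $\wt(\text{lost})\lesssim G_*$. Surviving old entries keep their $w_j$, and new entries have amplitude zero. So each tone that is lost or in $U$ contributes $|v_i|^2$ to $D'+V'$. This gives $\Psi'\le\Psi+\wt(\text{lost})$ and the first bound.

\emph{Heavy tones.} Let $I$ be the set of heavy tones that are not missed but remain uncovered. For $i\in I$, pick $\xi^i\in\X$ within distance $c_1$ of $f_i$. It covers $i$, so it was rejected. The points $\xi^i$ are separated and at most $\eps s$ in number, so \eqref{eq:nu} applies to them. By Fact~\ref{fact:sinc},
\begin{equation}\label{eq:score}
\sco(\xi^i)\ge(1-c_0/800)|v_i|-\nu(\xi^i).
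\end{equation}

Suppose $\xi^i$ has a blocker. The blocker does not cover $i$, so its score is at most $(1-c_0/400)|v_i|+\nu(\text{blocker})$. Then $|v_i|\lesssim\nu(\xi^i)+\nu(\text{blocker})$, and these tones have total weight $\lesssim G_*$.

Otherwise, $s$ new items with scores at least $\sco(\xi^i)$ were accepted. Their values $\pi^2$ sum to at most $V$, so $\sco(\xi^i)^2\lesssim(V+G_*)/s$. By \eqref{eq:score} and $|I|\le\eps s$, these tones have total weight $\lesssim\eps(V+G_*)+G_*\lesssim G_*$.

Every tone left uncovered is in $U\setminus U_s$, missed, lost, or in $I$. The second bound now follows from Lemma~\ref{lem:locate}.
\end{proof}

\subsection{\textsc{Refit}: algorithm and guarantees}

For a vector $A=(A_0,\dots,A_d)$, write $A_+=(A_1,\dots,A_d)$. If $A^*=J_\xi(ve_f)$ and $h=f-\xi$, then
\begin{equation}\label{eq:identity}
A_0^*=v\sinc(h),\qquad(1-h_p)A_p^*=h_pA_0^*\quad(1\le p\le d),
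\end{equation}
because $(1-z)\sinc(z-1)=z\sinc(z)$. The next procedure solves these equations for $h$ and $v$.

\begin{alg}[\textsc{Refit}$(\Li)$]
Draw a batch of size $\lceil(d+1)|\Li|/\eps\rceil$. For each entry $(\alpha,\xi)$, put $A_0=\alpha+\widetilde r(\xi)$ and $A_p=\widetilde r(\xi+\be_p)$ for $p\ge1$. If $\|A_+\|_2\ge|A_0|/10$, delete the entry. Otherwise put $h_p'=\operatorname{Re}\frac{A_p}{A_0+A_p}$, and replace the entry by $(\alpha',\xi')=(A_0/\sinc(h'),\,\xi+h')$.
\end{alg}

A kept entry has $\|h'\|_2\le1/9$ and $\sinc(h')\ge0.9$. For a deleted entry we set $\alpha'=0$.

\begin{lemma}[One entry]\label{lem:entry}
Let $(v,f)$ be any tone, and let $\nu=\|A-J_\xi(ve_f)\|_2$. If the entry is kept and $\|\xi'-f\|_2\le1/20$, then $\|ve_f-\alpha'e_{\xi'}\|\lesssim\nu$. In all other cases $|\alpha'|\lesssim\nu$, and if moreover $\|\xi-f\|_2\le1/20$, then $|v|\lesssim\nu$.
\end{lemma}
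\begin{proof}
Suppose $\nu\ge|A_0|/100$. Then $|\alpha'|\lesssim\nu$. If $\xi$ or $\xi'$ is within $1/20$ of $f$, then $\|h\|_2\le1/6$, so $|v|\lesssim|A_0^*|\lesssim\nu$. All claims follow.

Now suppose $\nu<|A_0|/100$. If $\|h\|_2\le1/20$, then \eqref{eq:identity} gives $\|A_+^*\|_2\le|A_0^*|/19$, hence $\|A_+\|_2<0.07|A_0|$ and the entry is kept. So the claims hold for a deleted entry.

For a kept entry, $\|A_+^*\|_2\le0.11|A_0|\le|A_0^*|/9$. By \eqref{eq:identity}, $h_p=A_p^*/(A_0^*+A_p^*)$ and $\|h\|_2\le1/8$. From
\[
\frac{A_p}{A_0+A_p}-h_p=\frac{A_0^*(A_p-A_p^*)-(A_0-A_0^*)A_p^*}{(A_0+A_p)(A_0^*+A_p^*)}
\]
we obtain $\|h'-h\|_2\lesssim\nu/|A_0|$. Since $|\sinc(h')-\sinc(h)|\le\|e_{h'}-e_h\|\lesssim\|h'-h\|_2$, we also get $|\alpha'-v|\lesssim\nu$. As $|v|,|\alpha'|\lesssim|A_0|$, Fact~\ref{fact:sinc} gives $\|ve_f-\alpha'e_{\xi'}\|\lesssim\nu$. If $\|\xi'-f\|_2>1/20$, the same fact then gives $|v|+|\alpha'|\lesssim\nu$.
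\end{proof}

\begin{lemma}[Guarantees of \textsc{Refit}]\label{lem:refit}
Suppose the frequencies of $\Li$ are $2b$ apart in $\ell_\infty$. The procedure is fast, takes $O(d|\Li|)$ samples, and returns a list. With primes referring to this list,
\[
\E\big[D'+\wt(U'\setminus U)\big]\lesssim\N^2+\eps\Psi .
\]
\end{lemma}
\begin{proof}
Frequencies move by at most $1/9$, so they remain separated. For entry $j$, let $(v,f)$ be the true tone near $\xi_j$, or let $v=0$ if there is none. No other tone can be covered by this entry, before or after the update, and no other entry covers this tone. Hence $\alpha_je_{\xi_j}+r-ve_f$ equals $g$ plus those atoms of $w$ and of $x_U$ whose centers are not near $\xi_j$.

The vector $A$ estimates $J_{\xi_j}(\alpha_je_{\xi_j}+r)$. Define $\nu_j$ as in Lemma~\ref{lem:entry}. Apply Lemma~\ref{lem:orth}(b) to $g$, and Lemma~\ref{lem:orth}(c) separately to $w$ and $x_U$. For the sampling error, apply \eqref{eq:est} and Lemma~\ref{lem:leak} to each of the $d+1$ separated sets $\{\xi_j+\be_p\}_j$. With $n$ the batch size, we get
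\[
\E\sum_j\nu_j^2\lesssim\|g\|^2+\eps(D+V)+(d+1)\Big(\frac{|\Li|}n+\frac1R\Big)\Psi\lesssim\N^2+\eps\Psi .
\]
By Lemma~\ref{lem:entry}, $D'+\wt(U'\setminus U)\lesssim\sum_j\nu_j^2$.
\end{proof}

\subsection{Estimating the residual energy}

The noise may be concentrated on a tiny set, so few samples cannot determine $\|r\|$. We only need to detect the uncovered tones. Let $\textsc{Energy}(\Li)$ draw a batch of size $\lceil k/\eps\rceil$ and return $\Phi=\Av[|r^\circ|^2]$.

\begin{lemma}[Guarantees of \textsc{Energy}]\label{lem:energy}
We have $\E\Phi\lesssim\Psi$. There is a random variable $Y\ge0$ with $\E Y\lesssim G$ such that always $V\lesssim\Phi+Y$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:batch} and \eqref{eq:basic}. Let $Y_1=\sum_{i\in U}|\Av[x_U\overline{e_{f_i}}]-\widehat{x_U}(f_i)|^2$. Lemmas~\ref{lem:leak} and~\ref{lem:batch} give $\E Y_1\lesssim\eps V$. Expanding $\overline{x_U}$,
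\[
\|x_U\|^2-\Av[|x_U|^2]=\sum_{i\in U}\overline{v_i}\big(\widehat{x_U}(f_i)-\Av[x_U\overline{e_{f_i}}]\big)\le\sqrt{VY_1}\le V/4+Y_1 .
\]
Since $\|x_U\|^2\ge V/2$, we get $V\lesssim\Av[|x_U|^2]+Y_1$. Finally, $x_U=r^\circ-(w+g)-(r^\circ-r)$, so we may take $Y=Y_1+\Av[|w+g|^2]+\eps\Psi$.
\end{proof}

\subsection{Running many stages}

Let $\ell_{\max}=\lceil\log_2(k/\delta)\rceil$.

\begin{alg}[\textsc{Run}$(\tau_0)$]
Start with $\Li_0=\emptyset$. For $\ell=0,\dots,\ell_{\max}-1$:
\begin{enumerate}
\item Put $\tau_\ell=2^{-\ell}\tau_0$, $s_\ell=\lfloor\textsc{Energy}(\Li_\ell)/\tau_\ell\rfloor$ and $K_\ell=s_0+\dots+s_\ell$.
\item If $K_\ell>K$ or $K_0+\dots+K_\ell>K\log(2/\delta)$, stop.
\item Put $\Li_{\ell+1}=\textsc{Refit}(\textsc{Merge}(\Li_\ell,s_\ell))$.
\end{enumerate}
Return all computed lists $\Li_0,\dots,\Li_\lambda$.
\end{alg}

\begin{lemma}[Sample complexity and running time]\label{lem:cost}
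\textsc{Run} is fast and always takes $O(kd\log(F/\delta))$ samples.
\end{lemma}
\begin{proof}
The lists formed in stage $\ell$ have at most $K_\ell\le K$ entries, so the preceding lemmas apply. In total, \textsc{Energy} takes $O(k\log(k/\delta))$ samples. By Step 2, \textsc{Merge} takes $O(Kd\log F)$ and \textsc{Refit} takes $O(Kd\log(2/\delta))$. Now use \eqref{eq:logs}.
\end{proof}

We index the quantities of $\Li_\ell$ by $\ell$. In particular, $V_0=\sum_i|v_i|^2$.

\begin{lemma}[Guarantees of \textsc{Run}]\label{lem:run}
Suppose that $\tau_0>0$ and
\begin{equation}\label{eq:start}
\tau_0\lesssim\N^2/\delta,\qquad V_0\lesssim\tau_0+\N^2 .
\end{equation}
Then there is a non-random $\ell^*$ such that $\Pr[\lambda<\ell^*]\le0.01$, and $\E[\Psi_\ell1_{\lambda\ge\ell}]\lesssim_\eps\N^2$ for all $\ell^*\le\ell\le\ell_{\max}$.
\end{lemma}
\begin{proof}
\emph{One stage.} Put $S_\ell=\wt\{i:|v_i|^2<2\tau_\ell/\eps^2\}$. Fix $\Li_\ell$, let $\Phi$ be its energy estimate, and let $s=s_\ell$. We claim that
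\[
\wt(U\setminus U_s)\le S_\ell+C(\eps\Psi+Y).
\]
If $\Phi<\eps\Psi$, this follows from Lemma~\ref{lem:energy}. Suppose $\Phi\ge\eps\Psi$. If $s\ge1$, then $s\ge\eps\Psi/(2\tau_\ell)$, so each $i\in U\setminus U_s$ has $|v_i|^2<\Psi/(\eps s)\le2\tau_\ell/\eps^2$. If $s=0$, each $i\in U$ has $|v_i|^2\le\Psi<\tau_\ell/\eps$. This proves the claim.

Write $\bar D_\ell=\E[D_\ell1_{\lambda\ge\ell}]$, and define $\bar V_\ell$ and $\bar\Psi_\ell$ in the same way. Whether the run continues is decided before Step 3 draws its randomness. So the claim and Lemmas~\ref{lem:merge} and~\ref{lem:refit} give, for some $C\ge1$,
\[
\bar D_{\ell+1}\le C(\N^2+\eps\bar\Psi_\ell),\qquad\bar V_{\ell+1}\le S_\ell+C(\bar D_\ell+\N^2+\eps\bar\Psi_\ell).
\]
Let $P_\ell=\bar V_\ell+8C\bar D_\ell$, so that $\bar\Psi_\ell\le P_\ell+\N^2$. Taking $\eps\le1/(72C^2)$, we obtain
\begin{equation}\label{eq:rec}
P_{\ell+1}\le P_\ell/4+S_\ell+10C^2\N^2 .
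\end{equation}

\emph{Summing over stages.} Each tone contributes a geometric series to $\sum_lS_l/\tau_l$, with all terms below $2/\eps^2$. So this sum is at most $4k/\eps^2$. Also $S_l\le V_0=P_0\lesssim\tau_0+\N^2$, which gives $\sum_{l<\ell}S_l/\tau_l\lesssim2^\ell+\N^2/\tau_\ell$. Divide \eqref{eq:rec} by $\tau_{\ell+1}=\tau_\ell/2$ and sum. The result is
\begin{equation}\label{eq:sum}
\sum_{l\le\ell}\bar\Psi_l/\tau_l\lesssim_\eps\min\{k,2^\ell\}+\N^2/\tau_\ell .
\end{equation}
Let $\ell^*$ be the least $\ell\ge0$ such that $k\tau_\ell\le\N^2$ or $\ell=\ell_{\max}$. For $\ell\ge\ell^*$, \eqref{eq:start} gives $k\tau_\ell\lesssim\N^2$. Then \eqref{eq:sum} gives $\bar\Psi_\ell\lesssim_\eps\N^2$.

\emph{Early stopping.} Set $s_l=0$ for $l>\lambda$. By Lemma~\ref{lem:energy}, $\E s_l\lesssim\bar\Psi_l/\tau_l$, so \eqref{eq:sum} bounds $\E K_\ell$ as well. The numbers $\N^2/\tau_\ell$ with $\ell<\ell^*$ sum to at most $2k$. Only $\lesssim\log(2/\delta)$ stages have $2^\ell>k$. Hence $\E K_\ell\lesssim_\eps k$ for $\ell<\ell^*$, and $\sum_{\ell<\ell^*}\E K_\ell\lesssim_\eps k\log(2/\delta)$. These constants do not depend on $C_1$, and $K_\ell$ is nondecreasing. For large $C_1$, Markov's inequality shows that the run stops at a stage $\ell<\ell^*$ with probability at most $0.01$.
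\end{proof}

\section{From lists to tone and signal estimation}\label{sec:convert}

A run may stop precisely because its current list is unusually bad. We avoid this bias by letting independent runs choose the stage at which we read the answer.

\begin{alg}[\textsc{Recover}]\label{alg:main}
Put $\tau_0=\textsc{Energy}(\emptyset)$. If $\tau_0=0$, let $\Li=\emptyset$. Otherwise execute $\textsc{Run}(\tau_0)$ independently $100$ times, with last indices $\lambda_1,\dots,\lambda_{100}$. Let $\Li$ be the list of the first run with index $\min_l\lambda_l$. Return the $k$ entries of $\Li$ of largest magnitude, padded with zero tones if necessary.
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The costs follow from Lemma~\ref{lem:cost}. The empty list has $D=0$ and $\Psi=V_0+\N^2\le2\N^2/\delta$. By Lemma~\ref{lem:energy} and Markov's inequality, with probability $0.98$ we have $\tau_0\lesssim\N^2/\delta$ and $V_0\lesssim\tau_0+\N^2+\eps V_0$. For small $\eps$ this gives \eqref{eq:start}. Fix such a $\tau_0$. If $\tau_0=0$, the empty list has $\Psi\lesssim\N^2$.

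Otherwise let $\lambda'=\min_{l\ge2}\lambda_l$. By symmetry, $\Pr[\lambda_1<\lambda']\le0.01$. By Lemma~\ref{lem:run}, each run stops before $\ell^*$ with probability at most $0.01$. Multiplying $C_1$ by $100$ in the last step of that proof lowers this to $10^{-4}$, so $\Pr[\lambda'<\ell^*]\le0.01$. Since $\lambda'$ is independent of the first run, the lists of that run satisfy
\[
\E\big[\Psi_{\lambda'}1_{\lambda_1\ge\lambda'\ge\ell^*}\big]\lesssim_\eps\N^2 .
\]
By Markov's inequality, with total probability at least $0.9$ the list $\Li$ has $\Psi=O(\N^2)$.

Suppose the last step discards some entries. Then exactly $k$ are kept, and at most $k$ entries cover a tone. So there are at least as many kept non-covering entries as discarded covering entries, and their magnitudes are at least as large. The discarded covering entries thus have $\sum|\alpha_j|^2\le D$, and the tones they cover have weight at most $4D$. Hence the truncated list still has $\Psi=O(\N^2)$.

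For this list, \eqref{eq:basic} gives \eqref{eq:signal}. Match each covering entry to its tone, and match the remaining outputs and tones arbitrarily. The left side of \eqref{eq:tone} is then at most $2(D+V)=O(\N^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
For (a), take $m=d+1$ and use \eqref{eq:logs}. For (c), take $m=\min\{d+1,\lceil1/\gamma\rceil\}$. For (b), the inequality $1+z\le(2/\gamma)\exp(\gamma z/2)$ gives $\Gamma\le(C'\sqrt d/\gamma)^m(kd/\delta)^{\gamma/2}$ for an absolute constant $C'\ge2$. Put $\Lambda_0=(C'\sqrt d/\gamma)^{2/\gamma}$ and $m=\min\{d+1,\lceil\log k/\log\Lambda_0\rceil\}$. Then $\Lambda\le\Lambda_0$ and $\Gamma\le(k\Lambda_0)^{\gamma/2}(kd/\delta)^{\gamma/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amp}]
The square root of the left side of \eqref{eq:tone}, minimized over matchings, defines a distance between $k$-tuples of tones that obeys the triangle inequality. Take two tuples, each with separated nonzero tones, and pair up the nonzero tones whose frequencies are within $1/20$. Let $X$ be the sum of the squared errors of these pairs and the squared magnitudes of all other tones.

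The squared distance is $\eqsim X$. Indeed, completing the pairing costs at most $2X$. Conversely, by Fact~\ref{fact:sinc}, any other match of two tones costs at least a constant times their squared magnitudes. The pairs can be found with shifted grids of side $b$, in time $k\poly(d,\log k)$.

Run \textsc{Recover} $O(\log(1/p))$ times, and select the output whose median value of $X$ against all outputs is least. With probability $1-p$, more than half of the outputs are within $O(\N)$ of the truth. By the triangle inequality, so is the selected one. Its value of $X$ against the truth is $D+V$, so \eqref{eq:signal} follows from \eqref{eq:basic}.

For non-adaptivity, note that the law of the sample points of \textsc{Merge} depends only on the size $s$, and that of \textsc{Refit} only on the size $|\Li|$. In one run, each procedure is called at most $\ell_{\max}$ times. Its sizes sum to at most $N$, where $N=K$ or $N=K\log(2/\delta)$, respectively. For sampling purposes only, round each nonzero size up to a power of two that is at least $N/\ell_{\max}$. This preserves all variance bounds. The rounded sizes sum to at most $4N$ and take $O(\log\ell_{\max})$ possible values. For each value $z$, draw $\lfloor4N/z\rfloor$ independent sample sets in advance, and give each call an unused one. The batches of \textsc{Energy} have a fixed size and are drawn in advance too.
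\end{proof}

\section{Lower bound}\label{sec:lower}

For the discrete problem, \cite{hikp12} proves an adaptive lower bound that loses a $\log\log$ factor. We avoid such a loss by letting the noise round the signal to $\poly(\mathcal C)$ possible values.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $T=1$. The interval $[-F,F]$ contains $q$ intervals of length $F/q$ with gaps $F/q\ge\eta$. Take $k$ of their $q^d$ products, and fix $M=\lfloor F/q\rfloor^d\ge64$ integer points in each. Independently choose $f_i$ uniformly among the points of the $i$-th box, and $v_i$ uniformly in $\{\pm1\}$.

Let $\beta=1/(100\mathcal C)$. Put $x(t)=0$ if $|x^*(t)|>\sqrt k/\beta$. Otherwise, obtain $x(t)$ by rounding the real and imaginary parts of $x^*(t)$ to the nearest multiples of $\beta\sqrt k$. Then $x$ takes values in a fixed set of size $A\lesssim\beta^{-4}$. Since $\E|x^*(t)|^4\le3k^2$, we have $\E\|g\|^2\le4\beta^2k$. So with probability $0.9$, $\|g\|^2\le\beta k$ and $\mathcal C\N^2\le k/50$.

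On this event, a correct output determines a set $Z\subseteq\Z^d$ of size at most $5k/4$ that contains at least $3k/4$ of the $f_i$.
\begin{itemize}
\item Under \eqref{eq:signal}, $\|x'-x^*\|^2\le k/16$. Take $Z=\{f\in\Z^d:|\widehat{x'}(f)|\ge1/2\}$. By Parseval, it differs from $\{f_i\}$ in at most $k/4$ points.
\item Under \eqref{eq:tone}, let $Z$ consist of the $f_i'$ rounded to $\Z^d$. A tone with $\|f_i-f_i'\|_\infty\ge1/2$ contributes at least $1-4/\pi^2>1/2$ to \eqref{eq:tone}, so there are at most $k/25$ such tones.
\end{itemize}

Fix the coins of the algorithm so that it produces such a set with probability at least $0.6$. With $n$ samples, it now has at most $A^n$ possible outputs. A union bound over subsets shows that a fixed $Z$ of size at most $5k/4$ contains $3k/4$ of the $f_i$ with probability at most $2^{5k/4}M^{-3k/4}$. Therefore
\[
A^n\ge0.6\cdot2^{-5k/4}M^{3k/4}\ge M^{k/3},
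\]
and $n\ge k\log M/(3\log A)$.
\end{proof}

\section{Conclusion and future directions}

At polynomial precision, and unless the frequencies nearly fill the band, the robust sparse continuous Fourier transform with duration $\poly(d)/\eta$ has sample complexity $\Theta(kd\log(FT))$. An almost linear time algorithm attains this bound with an absolute approximation ratio. Three questions remain.

\paragraph{Sample complexity.}
The additive term $kd\log(1/\delta)$ comes from using fresh samples in each call to \textsc{Refit}, and our lower bound does not account for it. We also do not know whether the extra factors in Corollary~\ref{cor:amp} are needed.

\paragraph{Running time.}
For general $d$ and duration $\poly(d)/\eta$, our running time is almost linear in $k$, not nearly linear. We have not optimized its polylogarithmic factors, and its power of $\log(FT)$ is higher than in \cite{jls23}.

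\paragraph{Duration and approximation ratio.}
We do not claim that the power of $d$ in the duration is optimal. A ratio arbitrarily close to $1$ would require finding tones that are weaker than the noise in their own bin, which \textsc{LocateOne} does not do.

\end{document}
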